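\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\xb}{\overline{x}}
\newcommand{\yb}{\overline{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\title[Sharp Thresholds for Dual Certificates]{Sharp Thresholds for Dual Certificates in Co-/Sparse Box Constrained Tomographic Recovery}
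\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kuske and Petra characterized by a dual certificate when a signal is the only solution of a box constrained $\ell_1$-analysis problem. They observed numerically that for tomographic measurements the certificate appears at a sharp undersampling rate. Their theorem decides one instance at a time and does not predict this rate. We determine the rate for deterministic shift invariant matrices with incoherent row space, among them the finite Radon transform with arbitrary directions, and for stationary random images of finite range. No random signs are needed. We show that: a) above a critical rate the certificate exists with a margin independent of the dimension, and below it the margin tends to zero; b) for nonnegative and box constrained $\ell_1$-minimization this rate is explicit and separates uniqueness from non-uniqueness; c) for constrained total variation (TV) minimization it is at most $2\varrho\log(e/\varrho)$, where $\varrho$ is the relative gradient sparsity.
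\end{abstract}

\maketitle

\section{Introduction}

In discrete tomography an image with known bounds on its values has to be found from its sums along a few families of lines. The scanner fixes the measurement matrix, the image is nonnegative, and neighbouring pixels are correlated. Each of these facts stands in the way of the usual arguments of compressed sensing (CS), which draw their randomness from the matrix or from the signs of the signal.

Given $A\in\R^{m\times n}$, an analysis operator $D$ and bounds $-\infty\le l<u\le\infty$, we ask whether a signal $\xb\in[l,u]^n$ is the unique solution of
\begin{equation}\label{eq:P}
\min_x\ \|Dx\|_1\qquad\text{subject to}\qquad Ax=A\xb,\quad x\in[l,u]^n .
\end{equation}
With the labels of Kuske and Petra \cite{KP}, and with $\nabla$ the periodic discrete gradient, the constrained cases of interest are
\begin{equation}\label{eq:cases}
\begin{aligned}
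f_2&:\ D=I,\ x\ge0, &\qquad f_3&:\ D=I,\ x\in[0,1]^n,\\
f_5&:\ D=\nabla,\ x\ge0, & f_6&:\ D=\nabla,\ x\in[0,1]^n .
\end{aligned}
\end{equation}

\subsection{Contribution, Related Work, Organization}
The paper has three parts.
\begin{description}
\item[{\it Individual Uniqueness}] The main theorem of \cite{KP} states that uniqueness in \eqref{eq:P} is equivalent to an injectivity condition together with the existence of a dual certificate. Related criteria are in \cite{Gil,JKL,MS,ZYY}. In Sect.~\ref{sec:ind} we attach a margin to both conditions. This part is elementary duality.

\item[{\it Probabilistic Uniqueness}] Our main result, Thm.~\ref{thm:main} in Sect.~\ref{sec:prob}, replaces the test of a single instance by one inequality for the rate $\delta=\lim\operatorname{rank}(A)/n$. Both conditions hold with high probability and with a dimension-free margin if $\delta>\delta_*$, and the margin vanishes if $\delta<\delta_*$. The number $\delta_*$ does not depend on the matrix. For $f_2$ and $f_3$ we compute it and prove non-uniqueness below it.

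For Gaussian matrices the transition is located in \cite{DT,ALMT,KKLP}, and for independent entries in \cite{OT}. Its persistence for deterministic and tomographic matrices was found experimentally \cite{MJGD,JKL,KP}; average case analyses for few projections are in \cite{PS,DPSS}. The closest theorem we know is due to Chen, Zhang, Ji, Dong and Liu \cite{CZJDL}. They prove the Gaussian transition of unconstrained basis pursuit for deterministic matrices with a flat row space, for a uniformly random support and independent uniform signs. Such signs are not available in any of the cases \eqref{eq:cases}. We need no symmetry of the signal, and we allow bounds, analysis operators and correlated pixels. In exchange we require shift invariance, which \cite{CZJDL} does not.

\item[{\it Construction}] Sect.~\ref{sec:con} builds the certificate. As in \cite{CZJDL}, one finite iteration serves both the row space and the nullspace, and our proof of injectivity adapts the random thinning of that paper. The iteration is of orthogonal message passing type \cite{MP}. Such iterations were analysed under random sign changes in \cite{DLS}, and for deterministic matrices with a fixed number of polynomial steps in \cite{GJKP}. We need nonlinearities that couple neighbouring pixels and a growing number of steps, and give a direct analysis by Chatterjee's version of Stein's method \cite{Cha}. Repeated truncation, an idea of Lyubarskii and Vershynin \cite{LV}, then turns a small mean square error into a small error at every pixel.
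\end{description}

\subsection{Notation}
Pixels are indexed by $G=(\Z/N\Z)^d$, with $d$ fixed and $n=N^d\to\infty$. An event holds \emph{with high probability} (whp) if its probability tends to one. The shifts are $(S_bv)_i=v_{i+b}$, and a matrix is \emph{invariant} if it commutes with all of them. The operator $D$ is a stack of finitely many convolutions with fixed, finitely supported kernels. We write $\mc N$ and $\mc R$ for nullspace and range, $\|M\|$ for the operator norm, $\|M\|_{\max}$ for the largest modulus of an entry, and $\dist_p$ for the $\ell_p$-distance. For a random variable, $\|X\|_{L^p}=(\EE|X|^p)^{1/p}$. We set $\sign(0)=0$. Constants $C$ do not depend on $n$.

\section{Individual Uniqueness and Certificates with a Margin}\label{sec:ind}

Let $s=\sign(D\xb)$, let $\Lambda$ be the zero set of $s$, and let $D_\Lambda$ consist of the rows of $D$ in $\Lambda$. Let $\Psi$ be diagonal with $\Psi_{ii}=-1$ if $\xb_i=l$, $\Psi_{ii}=1$ if $\xb_i=u$, and $\Psi_{ii}=0$ otherwise. Put
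\[
B=\begin{pmatrix}D_\Lambda\\ \Psi\end{pmatrix},\qquad f'(h)=\la s,Dh\ra+\|D_\Lambda h\|_1 .
\]
A direction $h$ points into the box iff $\Psi h\le0$, and $f'(h)$ is the directional derivative of the objective at $\xb$.

\begin{definition}[Margin]
The \emph{margin} of $\xb$ is the supremum of all $c\in(0,1)$ such that
\begin{itemize}
\item[(i$_c$)] $\|Bh\|_1\ge c\|h\|_1$ for all $h\in\mc N(A)$,
\item[(ii$_c$)] there are $\alpha,\mu$ with $D^\top\alpha+\Psi\mu\in\mc R(A^\top)$, $\alpha_{\Lambda^c}=s_{\Lambda^c}$, $\|\alpha_\Lambda\|_\infty\le1-c$ and $c\le\mu_i\le1/c$ for all $i$.
\end{itemize}
The margin is zero if there is no such $c$.
\end{definition}

In this language, \cite[Thm.~2.2]{KP} says that $\xb$ is the unique solution of \eqref{eq:P} iff its margin is positive. The size of the margin has two uses. The first is a form of the inexact certificate principle \cite{Gro}.

\begin{lemma}\label{lem:det}
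\emph{(a)} If \emph{(i$_c$)} holds, then for every $v\in\R^n$ there is $\lambda$ with $v-B^\top\lambda\in\mc R(A^\top)$ and $\|\lambda\|_\infty\le\|v\|_\infty/c$.

\emph{(b)} If \emph{(i$_c$)} and \emph{(ii$_c$)} hold, then, with $C$ depending only on $D$,
\begin{equation}\label{eq:stable}
f'(h)\ge c^2\|h\|_1-\frac Cc\dist_1(h,\mc N(A))\qquad\text{whenever }\Psi h\le0 .
\end{equation}
\end{lemma}
\begin{proof}
(a) The functional $Bh\mapsto\la v,h\ra$ on the subspace $B\mc N(A)$ of $\ell_1$ is well defined and has norm at most $\|v\|_\infty/c$. Let $\lambda$ be a Hahn--Banach extension.

(b) Let $\eta=D^\top\alpha+\Psi\mu$ and $t=\dist_1(h,\mc N(A))$. Then $\|\eta\|_\infty\le C/c$ and
\[
-\|\eta\|_\infty t\le\la\eta,h\ra\le f'(h)-c\|Bh\|_1 .
\]
Moreover $\|Bh\|_1\ge c\|h\|_1-Ct$ by (i$_c$).
\end{proof}

In particular, every $x$ in the box with $\|Dx\|_1\le\|D\xb\|_1$ satisfies $\|x-\xb\|_1\le Cc^{-3}\dist_1(x-\xb,\mc N(A))$. A dimension-free margin thus gives exact and stable recovery.

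\section{Probabilistic Uniqueness for Deterministic Matrices}\label{sec:prob}

\subsection{Matrices, Images and Limit Cones}
We make two assumptions.
\begin{itemize}
\item[(A)] The matrix $A$ is deterministic. The orthogonal projector $P$ onto $\mc R(A^\top)$ is invariant, $P\one=\one$, $P_{00}\to\delta\in(0,1)$, and $|P_{ij}|\le n^{-\beta}$ for $i\ne j$, where $\beta>0$ is fixed.
\item[(X)] The image is $\xb_i=\chi((\omega_{i+b})_{b\in V})$, where the $\omega_i$ are i.i.d., and the finite set $V\subset\Z^d$ and the measurable map $\chi$ are fixed. The bounds are active: $\pi_0:=\PP(\xb_0\in\{l,u\})>0$.
\end{itemize}
Assumption (X) covers independent pixels, clipped moving averages and random superpositions of bounded shapes, binary or with gray values.

\begin{remark}[Finite Radon transform]\label{rem:radon}
Let $d=2$ and $N$ be prime. Let $\Theta$ be \emph{any} subset of the $N+1$ directions of $G$ with $|\Theta|/N\to\delta$, and let $A$ sum the image along all lines with direction in $\Theta$. Denote by $P_\theta$ the averaging along direction $\theta$. Lines of different directions meet in one point, so the $P_\theta-\one\one^\top/n$ are mutually orthogonal projectors. Hence
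\[
P=\sum_{\theta\in\Theta}P_\theta-(|\Theta|-1)\one\one^\top/n .
\]
Two pixels lie on exactly one line, so $|P_{ij}|\le1/N$ for $i\ne j$. Thus (A) holds with $\beta=1/2$.
\end{remark}

The threshold is defined on the infinite lattice $\Z^d$. Let $\omega$ and $\xb$ be as in (X), and let $Z=(Z_k)_{k\in\Z^d}$ be i.i.d.\ standard normal and independent of $\omega$. Let $\mc H$ be the real Hilbert space of square integrable functions of $(\omega,Z)$. By shifting the arguments, each $H\in\mc H$ generates a stationary field $(H_k)$ with $H_0=H$. Expressions such as $s$, $\Psi$, $DH$, $BH$ and $D^\top\alpha$ refer to the entries at site $0$.

For a function $m(\theta)=\sum_km_ke^{\mathrm ik\cdot\theta}$ with real coefficients we write $m*H=\sum_km_kH_k$. Integrals in $\theta$ are normalized. Every $H\in\mc H$ has the orthogonal decomposition
\[
H=\EE H+a_H*Z+R_H,\qquad a_H(\theta)=\sum_k\EE[HZ_k]\,e^{\mathrm ik\cdot\theta}.
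\]
Let $r_H\ge0$ be the square root of the spectral density of $R_H$, see the Appendix.

\begin{definition}[Critical rate]
For $\delta\in(0,1)$ let $\kappa_\delta=\sqrt{(1-\delta)/\delta}$. Set
\begin{align*}
\mc Q_\delta&=\{H\in\mc H:\ \EE H=0,\ \re a_H\ge\kappa_\delta r_H\text{ a.e.}\},\\
\mc K&=\{H\in\mc H:\ \Psi H\le0,\ F(H)\le0\},\qquad F(H)=\EE\big[\la s,DH\ra+\|D_\Lambda H\|_1\big],
\end{align*}
and, with $\sup\emptyset=0$,
\begin{equation}\label{eq:crit}
\delta_*=\sup\{\delta\in(0,1):\ \mc K\cap\mc Q_{1-\delta}\ne\{0\}\}.
\end{equation}
\end{definition}

Both sets are closed convex cones, and $\mc Q_\delta$ grows with $\delta$. The cone $\mc K$ plays the role of the descent cone, $\mc Q_\delta+\R$ that of $\mc R(A^\top)$, and $\mc Q_{1-\delta}$ that of $\mc N(A)$. Since $\kappa_{1-\delta}=1/\kappa_\delta$ and $1+\kappa_\delta^2=1/\delta$,
\begin{equation}\label{eq:corr}
r_H\le\kappa_\delta\re a_H\quad\text{and}\quad\int|a_H|^2\ge\delta\|H\|^2\qquad\text{for }H\in\mc Q_{1-\delta}.
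\end{equation}

We call $Y\in\mc H$ \emph{smooth} if it depends on finitely many $\omega_k$ and $Z_k$, and is bounded together with its $Z$-derivatives up to order three. For smooth $Y$ and $w\in\R^G$, let $Y[w]\in\R^G$ have the entries $Y(\omega_{i+\cdot},w_{i+\cdot})$. The next result links the limit cones to finite matrices. It holds for any i.i.d.\ field $\omega$ and is proved in Sect.~\ref{sec:con}.

\begin{proposition}\label{prop:real}
Let $\Pi$ be invariant orthogonal projectors with $\Pi_{00}\to\delta\in(0,1)$ and $|\Pi_{ij}|\le n^{-\beta}$ for $i\ne j$. For every $\gamma>0$ there is $\veps=\veps(\gamma,\delta)>0$ with the following property. If $Y$ is smooth and $\dist(Y,\mc Q_\delta+\R)<\veps$, then there are a fixed $t$ and random vectors $w^1,\dots,w^t$ such that
\begin{itemize}
\item[(a)] $\yb=\frac1t\sum_{j\le t}Y[w^j]$ satisfies $\dist_\infty(\yb-(\EE Y)\one,\mc R(\Pi))\le\gamma$ whp;
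\item[(b)] $\frac1n\la\one,Y'[w^j]\ra\to\EE Y'$ in probability, for every $j$ and every smooth $Y'$.
\end{itemize}
\end{proposition}

\subsection{The Threshold for Dual Certificates}
We need two facts about the limit cones.

\begin{lemma}\label{lem:dual}
If $\la H,Y\ra\ge0$ for all $Y\in\mc Q_\delta+\R$, then $H\in\mc Q_{1-\delta}$.
\end{lemma}
\begin{proof}
Testing with constants gives $\EE H=0$. Let $m\ge0$ be bounded and even. Both $m*Z$ and $(\kappa_\delta mr_H)*Z-m*R_H$ belong to $\mc Q_\delta$. Therefore $\int m\re a_H\ge0$ and $\int mr_H(\kappa_\delta\re a_H-r_H)\ge0$. As $m$ is arbitrary, $\kappa_\delta\re a_H\ge r_H$ a.e.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $\delta>\delta_*$. There is $c_1>0$ such that
\[
F(H)_++\EE(\Psi H)_+\ge c_1\|H\|\qquad\text{for all }H\in\mc Q_{1-\delta}.
\]
This remains true if $\omega$ is enlarged by an independent i.i.d.\ field.
\end{lemma}
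\begin{proof}
We work in the enlarged space. Let $H\in\mc Q_{1-\delta}$ with $\|H\|=1$, and put $g=a_H*Z$ and $U=(|\Psi|-\pi_0)g$. The variable $U$ is orthogonal to the constants and to all $Z_k$. Its covariances are bounded by one and vanish outside $V-V$, so $r_U\le|V|$. By \eqref{eq:corr},
\[
|\EE UH|\le|V|\int r_H\le\kappa_\delta|V|\,\EE[HZ_0].
\]
On the other hand $\EE UH=\EE[|\Psi|gH]-\pi_0\|g\|^2$, and $g$ is Gaussian with variance in $[\delta,1]$. Splitting according to whether $|g|\le M$, we get for every $M>0$
\begin{equation}\label{eq:nonvanish}
\pi_0\delta\le\kappa_\delta|V|\,\EE[HZ_0]+M\,\EE|\Psi H|+\sqrt3/M .
\end{equation}

Suppose the lemma fails. Then there are unit vectors $H^k\in\mc Q_{1-\delta}$ with $F(H^k)_++\EE(\Psi H^k)_+\to0$ that converge weakly to some $H$. By convexity and continuity, $H\in\mc K\cap\mc Q_{1-\delta}$. Conditional expectation given the original $(\omega,Z)$ commutes with shifts. It preserves $a_H$, does not increase $r_H$, and preserves $\mc K$ by Jensen's inequality. Since $\delta>\delta_*$, this conditional expectation of $H$ is zero. Hence $\EE[H^kZ_0]\to0$ and
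\[
\EE|\Psi H^k|=2\,\EE(\Psi H^k)_+-\EE[\Psi H^k]\to0 .
\]
This contradicts \eqref{eq:nonvanish} for large $M$.
\end{proof}

\begin{theorem}[Threshold for the Dual Certificate]\label{thm:main}
Assume \emph{(A)} and \emph{(X)}.
\begin{itemize}
\item[(a)] If $\delta>\delta_*$, there is $c>0$, independent of $n$, such that \emph{(i$_c$)} and \emph{(ii$_c$)} hold whp. In particular, whp $\xb$ is the unique solution of \eqref{eq:P} and \eqref{eq:stable} holds.
\item[(b)] If $\delta<\delta_*$, the margin of $\xb$ tends to zero in probability.
\item[(c)] If some $H\in\mc K\cap\mc Q_{1-\delta}$ satisfies $\Psi H\le-c|\Psi|$ for a constant $c>0$, then whp \eqref{eq:P} has a feasible point other than $\xb$. If also $F(H)<0$, then whp $\xb$ is not a solution.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Part (a), condition (i).} Enlarge each $\omega_i$ by an independent uniform sign $\xi_i$ and an independent uniform variable $U_i\in[0,1]$. Let $\mc M=\{i:U_i\le p\}$ be the set of marked sites. Choose a finite $V_1$ such that the rows of $B$ at site $i$ depend only on $\omega_{i+V_1}$. Obtain $B'$ from $B$ by deleting the rows at all sites $i$ for which $i+V_1$ meets $\mc M+V$. Thus $B'$ is determined by $\mc M$ and the original $\omega_j$ with $j\notin\mc M+V$.

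We claim that for small $p$ the cone $\mc Q_\delta+\R+\{B'^\top\lambda\}$ is dense in $\mc H$, where the entries of $\lambda$ range over $\mc H$. Otherwise separation and Lem.~\ref{lem:dual} give a nonzero $H\in\mc Q_{1-\delta}$ with $B'H=0$. A site loses its rows with probability at most $Cp$, so $\EE\|BH\|_1\le C\sqrt p\,\|H\|$. Replacing $H$ by $-H(\omega,-Z)$ keeps these properties and changes the sign of $\EE\la s,DH\ra$. We may therefore assume that this term is nonpositive. Then Lem.~\ref{lem:comp} gives $c_1\le C\sqrt p$. We fix $p>0$ so small that this is false.

Fix $\gamma>0$ with $(14+13|V|^2)\gamma<\pi_0p$. By density there is a smooth $\lambda$ such that Prop.~\ref{prop:real} applies to $Y=\xi_0-B'^\top\lambda$ and $\Pi=P$. Let $M\ge1$ bound the entries of $\lambda$. Since $\one\in\mc R(P)$, whp there is a vector $\overline\lambda$ with
\[
\|\overline\lambda\|_\infty\le M,\qquad\dist_\infty(\xi-B'^\top\overline\lambda,\mc R(A^\top))\le\gamma .
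\]
Put $\tau=\gamma/M$ and
\[
\mc T=\{h\in\mc N(A):\ \|h\|_1\le1,\ \|Bh\|_1\le\tau\},
\]
and define $\mc T'\supset\mc T$ in the same way with $B'$. Then $\sup_{\mc T'}|\la\xi,h\ra|$ is at most $2\gamma$ whp, and at most $1$ always. Consequently
\[
\EE_\xi\sup_{h\in\mc T}|\la\xi,h\ra|\le\EE_\xi\sup_{h\in\mc T'}|\la\xi,h\ra|\le3\gamma\qquad\text{whp}.
\]
For $h\in\mc T'$ we also have $P_{00}\|h\|_2^2=-\sum_{i\ne j}P_{ij}h_ih_j\le n^{-\beta}$.

We now use \eqref{eq:contr} and Chebyshev's inequality twice. First condition on the original $\omega$, which fixes $\mc T$, and use the independent marks. This gives whp
\[
\sum_{i\in\mc M}|h_i|\ge p\|h\|_1-13\gamma\qquad\text{for all }h\in\mc T .
\]
Next condition on $\mc M$ and on the $\omega_j$ with $j\notin\mc M+V$, which fixes $\mc T'$. Greedy colouring splits $\mc M$ into at most $|V|^2$ classes within which the sets $i+V$ are disjoint. In each class the $|\Psi_{ii}|$ are conditionally independent with mean $\pi_0$. Hence whp
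\[
\sum_{i\in\mc M}|\Psi_{ii}h_i|\ge\pi_0\sum_{i\in\mc M}|h_i|-13|V|^2\gamma\qquad\text{for all }h\in\mc T' .
\]
A vector $h\in\mc T$ with $\|h\|_1=1$ would now satisfy $\gamma\ge\|\Psi h\|_1\ge\pi_0p-13(1+|V|^2)\gamma$, contrary to the choice of $\gamma$. So (i$_\tau$) holds whp.

\smallskip
\emph{Part (a), condition (ii).} For $\gamma_0\in(0,1)$ consider the convex subset of $\mc H$
\[
\mc C=\{D^\top\alpha+\Psi\mu:\ \alpha_{\Lambda^c}=s_{\Lambda^c},\ \|\alpha_\Lambda\|_\infty\le1-\gamma_0,\ \mu\ge\gamma_0\},
\]
where $\mu$ and the entries of $\alpha$ lie in $\mc H$. Suppose $\mc C$ has positive distance from $\mc Q_\delta+\R$. Separation and Lem.~\ref{lem:dual} give $H\in\mc Q_{1-\delta}$ with $\sup_{Y\in\mc C}\la H,Y\ra<0$. Finiteness of the supremum forces $\Psi H\le0$, and its value is then $F(H)-\gamma_0\EE\|BH\|_1$. So $H\ne0$ and $F(H)\le C\gamma_0\|H\|$. For small $\gamma_0$ this contradicts Lem.~\ref{lem:comp}. We fix such a $\gamma_0$, so that the distance is zero.

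Choose smooth $\alpha,\mu$ obeying the constraints of $\mc C$ such that Prop.~\ref{prop:real} applies to $Y=D^\top\alpha+\Psi\mu$ with $\Pi=P$ and $\gamma=\gamma_0\tau/2$. The constraints are convex, so $\yb=D^\top\overline\alpha+\Psi\overline\mu$ with vectors $\overline\alpha,\overline\mu$ that obey them too, and $\|\overline\mu\|_\infty\le C$. Whp $\yb+v\in\mc R(A^\top)$ for some $v$ with $\|v\|_\infty\le\gamma_0\tau/2$. By (i$_\tau$) and Lem.~\ref{lem:det}(a), we may replace $v$ by $B^\top\lambda$ with $\|\lambda\|_\infty\le\gamma_0/2$. Adding $\lambda$ to $(\overline\alpha_\Lambda,\overline\mu)$ proves (ii$_c$) for a fixed $c>0$.

\smallskip
\emph{Part (b).} Take $\delta'>\delta$ and a nonzero $H\in\mc K\cap\mc Q_{1-\delta'}$, and write $a=a_H$, $r=r_H$. We first make $H$ correlate with a function of $\omega$, so that it cannot cancel in the average $\yb$. Let $m=\overline a/|a|$, with $m=1$ where $a=0$. Substitute
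\[
Z=m*(\sqrt{1-\eta}\,Z'+\sqrt\eta\,Z''),
\]
where $Z',Z''$ are independent copies of $Z$. Regard $Z''$ as part of $\omega$ and $Z'$ as the Gaussian field. The joint law of $\xb$ and $(H_k)$ is unchanged, while now $a_H=\sqrt{1-\eta}\,|a|$ and $r_H^2=r^2+\eta|a|^2$. Since $r\le\kappa_{\delta'}|a|$ and $\kappa_{\delta'}<\kappa_\delta$, we have $H\in\mc K\cap\mc Q_{1-\delta}$ for small $\eta>0$. Moreover $\EE[HZ_0'']=\sqrt\eta\int|a|>0$. Hence $c_2:=\EE[UH]>0$ for some function $U$ of $Z''_0$ with $|U|\le1$.

Given $\gamma>0$, choose a smooth $Y$ with $\Psi Y\le0$ and $\|Y-H\|<\min\{\gamma,\veps(\gamma,1-\delta)\}$. Apply Prop.~\ref{prop:real} to $\Pi=I-P$. Its part (b) extends to uniform limits of smooth variables, such as $\|D_\Lambda Y\|_1$. Since $f'$ is convex, we obtain whp
\begin{equation}\label{eq:descent}
\Psi\yb\le0,\qquad\dist_\infty(\yb,\mc N(A))\le2\gamma,\qquad f'(\yb)\le(F(H)+C\gamma)n ,
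\end{equation}
and also $\|\yb\|_1\ge\sum_iU_i\yb_i\ge(c_2-2\gamma)n$. If in addition the margin exceeds $c$, then \eqref{eq:stable} gives $C\gamma\ge c^2(c_2-2\gamma)-C\gamma/c$. For fixed $c>0$ this is false when $\gamma$ is small.

\smallskip
\emph{Part (c).} Approximate the given $H$ by a smooth $Y$ with $\Psi Y\le-c|\Psi|$ and derive \eqref{eq:descent} as before, with $2\gamma<c$. Whp there is $h\in\mc N(A)$ with $\|h-\yb\|_\infty\le2\gamma$. It satisfies $\Psi_{ii}h_i<0$ at all pixels where a bound is active, and whp such pixels exist. So $h$ is a nonzero feasible direction. If $F(H)<0$ and $\gamma$ is small, then $f'(h)<0$.
\end{proof}

\subsection{Case Studies: $f_2$, $f_3$, $f_5$, $f_6$}
Assume (A) and (X), with $l=0$ and $u\in\{1,\infty\}$. Let $\rho_0=\PP(\xb_0=0)$ and $\rho_1=\PP(\xb_0=u)$, and exclude constant images by assuming $\rho_0,\rho_1<1$. With $g$ standard normal, put
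\begin{gather*}
J(\tau)=\rho_0\,\EE(g-\tau)_+^2+\rho_1\,\EE(\tau-g)_+^2+(1-\rho_0-\rho_1)(1+\tau^2),\\
\psi=\min_{\tau\in\R}J(\tau)\in(0,1).
\end{gather*}

\begin{corollary}[Cases $f_2$ and $f_3$]\label{cor:l1}
For $D=I$ we have $\delta_*=\psi$, whatever the correlations of the image. If $\delta>\psi$, then whp $\xb$ is the unique solution of \eqref{eq:P}. If $\delta<\psi$, then whp it is not.
\end{corollary}
\begin{proof}
Let $v_\tau=v_\tau(\xb_0,g)$ be the projection of $g-\tau$ onto $\{x\in\R:\Psi x\le0\}$, so that $\EE v_\tau^2=J(\tau)$. Let $H\in\mc K\cap\mc Q_{1-\delta}$ with $\|H\|=1$, and take for $g$ the normalization of $a_H*Z$, which is independent of $\omega$. By \eqref{eq:corr}, $\EE H=0$ and $\Psi H\le0$,
\[
\sqrt\delta\le\EE[(g-\tau)H]\le\EE[v_\tau H]\le\sqrt{J(\tau)} .
\]
So $\delta_*\le\psi$. This argument applies to every $D$.

Now let $\delta<\psi$ and let $\tau$ minimize $J$. Then $\EE v_\tau=0$ and $\EE[gv_\tau]=\EE v_\tau^2=\psi$. Put $x^\circ=\min(\xb_0,1)$ and $v=v_\tau+\eta(\EE x^\circ-x^\circ)$ with $\eta>0$. Then $\EE v=0$, $\EE[gv]=\psi$ and $\Psi v\le-c|\Psi|$ for some $c>0$. As $\eta\to0$, the number $\sigma^2=\EE(v-\psi g)^2$ tends to $\psi(1-\psi)$. So we can fix $\eta$ with $0<\sigma\le\kappa_\delta\psi$.

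Let $\mc S$ be the set of covariance functions on $\Z^d$ that equal $1$ at $0$ and vanish outside $V-V$. It is a nonempty compact convex set of finite dimension. For $\Sigma\in\mc S$ let $(g_k)$ be a stationary Gaussian field with covariance $\Sigma$, independent of $\omega$. Let $\Phi(\Sigma)$ be the covariance function of $(v(\xb_k,g_k)-\psi g_k)/\sigma$. The pairs $(\xb_0,g_0)$ and $(\xb_k,g_k)$ are independent for $k\notin V-V$. Thus $\Phi$ maps $\mc S$ continuously into itself, and by Brouwer's theorem it has a fixed point.

Let $m\ge0$ be the square root of the spectral density of this fixed point. Realize the field as $g_0=m*Z$ and set $H=v(\xb_0,g_0)$. Then $a_H=\psi m$ and $r_H=\sigma m$, so $H\in\mc Q_{1-\delta}$. Also $F(H)=\EE H=0$, so $H\in\mc K$. This proves $\delta_*=\psi$.

Uniqueness for $\delta>\psi$ is Thm.~\ref{thm:main}(a). For $\delta<\psi$, Thm.~\ref{thm:main}(c) gives a second feasible point. It has the same $\ell_1$-norm as $\xb$, because both are nonnegative and $\one\in\mc R(A^\top)$.
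\end{proof}

\begin{remark}
For $\tau>0$, $J(\tau)$ is the mean squared distance per pixel from a Gaussian vector to $\tau\partial f_2(\xb)$ or $\tau\partial f_3(\xb)$. The Gaussian curves used in \cite{KP} are $\min_{\tau\ge0}J(\tau)$. If $\rho_1\le\rho_0$, then $J'(0)\le0$ and $\psi$ equals this value. For $f_2$ it is the Donoho--Tanner curve for nonnegative signals \cite{DT}. If $\rho_1>\rho_0$, then $\psi$ is strictly smaller, because the total mass is measured. A similar effect is known for biased random matrices \cite{FK}.
\end{remark}

\begin{corollary}[Cases $f_5$ and $f_6$]\label{cor:tv}
Let $D=\nabla$ consist of the forward differences $\partial_1,\dots,\partial_d$, and let $\varrho=\max_j\PP((\partial_j\xb)_0\ne0)>0$. Then
\[
\delta_*\le\min\{\psi,\ 2\varrho\log(e/\varrho)\}.
\]
In particular, for every $\delta<1$ above this bound, any $\lceil\delta N\rceil$ directions of the finite Radon transform recover $\xb$ exactly whp.
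\end{corollary}
\begin{proof}
The bound $\psi$ was shown above. Let $H\in\mc K\cap\mc Q_{1-\delta}$ be nonzero. The value $F(H)$ is a sum over the $d$ differences, and some summand, say the $j$-th, is nonpositive. Put $H'=\partial_jH$. Passing to $H'$ multiplies both $|a_H|$ and $r_H$ by $|e^{\mathrm i\theta_j}-1|$. So $H'\ne0$, and $\EE[gH']\ge\sqrt\delta\|H'\|$ for the normalization $g$ of $a_{H'}*Z$.

Let $\zeta=\tau s_j$ if $s_j\ne0$, and let $\zeta$ be the projection of $g$ onto $[-\tau,\tau]$ otherwise. Then $\EE[\zeta H']\le0$ by the choice of $j$. By Cauchy--Schwarz,
\[
\delta\le\EE(g-\zeta)^2\le\varrho(1+\tau^2)+e^{-\tau^2/2}.
\]
Take $\tau^2=2\log(1/\varrho)$. The last claim follows from Remark~\ref{rem:radon}.
\end{proof}

\section{Construction of Approximate Certificates}\label{sec:con}

It remains to prove Prop.~\ref{prop:real}. In this section $s$ and $r$ also serve as step indices. Put $\delta_n=\Pi_{00}$, $T=\Pi-\delta_nI$, $\nu=n^{-\beta}$ and $q=\log n$. The matrix $T$ is symmetric and invariant, and
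\begin{equation}\label{eq:T}
\|T\|\le1,\qquad\|T\|_{\max}\le\nu,\qquad T^2=\delta_n(1-\delta_n)I+(1-2\delta_n)T .
\end{equation}

Let $\omega'$ be an independent copy of $\omega=(\omega_j)_{j\in G}$. For a function $X$ of $\omega$, let $\Delta_jX$ be its increment when $\omega_j$ is replaced by $\omega_j'$. For a vector $v(\omega)\in\R^G$ put
\[
\Delta v=(\Delta_jv_i)_{i,j},\qquad\Lip(v)=\sup_{\omega,\omega'}\|\Delta v\|.
\]
We call $v$ \emph{equivariant} if $v(S_b\omega)=S_bv(\omega)$ for all $b$. The entries of such a vector are identically distributed, so $\|(Tv)_0\|_{L^2}\le\|v_0\|_{L^2}$.

\subsection{Products with Dependent Diagonal Factors}
A \emph{word} of length $k$ is a product
\[
W=M_0\diag(d^1)M_1\cdots\diag(d^k)M_k
\]
with deterministic matrices $\|M_p\|\le1$ and random vectors with $\|d^p\|_\infty\le1$ and $\Lip(d^p)\le1$. It is \emph{flat} if all $M_p$ are invariant with $\|M_p\|_{\max}\le\nu$, and all $d^p$ are equivariant with mean zero.

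\begin{lemma}\label{lem:word}
Let $W$ be a word and $x,y$ deterministic unit vectors. Let $x^p$ be the part of the product $x^\top Wy$ to the left of $\diag(d^p)$, and $y^p$ the part to its right. Then
\begin{equation}\label{eq:word}
\Big(\sum_j(\Delta_j\,x^\top Wy)^2\Big)^{1/2}\le\sum_{1\le p\le r\le k}\min\{\|x^p\|_\infty,\|y^r\|_\infty\}.
\end{equation}
If $W$ is flat, then $\big\|\,\|W\|_{\max}\big\|_{L^q}\le(40k^2\sqrt q)^k\nu$.
\end{lemma}
\begin{proof}
Expand the increment and group the terms by the first position $p$ and the last position $r$ at which a factor $\Delta_jd$ occurs. Write $\circ$ for the entrywise product. For $p=r$ the term is $\la x^p\circ y^p,\Delta_jd^p\ra$, whose $\ell_2$-norm in $j$ is at most $\|x^p\circ y^p\|_2$. For $p<r$ the factors in between sum to a word evaluated after the replacement. The term is then bounded by
\[
\|x^p\circ\Delta_jd^p\|_2\,\|y^r\circ\Delta_jd^r\|_2 .
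\]
All rows and columns of $\Delta d^p$ and $\Delta d^r$ have norm at most one. So the first factor is at most $\|x^p\|_\infty$, and the second has $\ell_2$-norm in $j$ at most one. The roles can be exchanged, which proves \eqref{eq:word}.

Let $\vartheta_k$ be the supremum of $\|\,\|W\|_{\max}\|_{L^q}$ over flat words of length at most $k$, so that $\vartheta_0\le\nu$. If $x$ is a coordinate vector, then $x^p$ is a row of a shorter flat word. By \eqref{eq:word} and \eqref{eq:bblm}, every flat word of length at most $k$ satisfies
\begin{equation}\label{eq:fluct}
\|((W-\EE W)y)_i\|_{L^q}\le\vartheta:=4\sqrt q\,k^2\vartheta_{k-1}.
\end{equation}
To bound $\EE W$, write $W=M_0\diag(d^1)W'$ and $M'=\EE[\diag(d^1)W']$. Since $d^1$ is centered, \eqref{eq:fluct} gives
\[
|(M'y)_i|=|\Cov(d^1_i,(W'y)_i)|\le\vartheta
\]
for all unit vectors $y$. So the rows of $M'$ have norm at most $\vartheta$. As $M'$ is invariant, its columns have the same norm. Hence $\|\EE W\|_{\max}=\|M_0M'\|_{\max}\le\vartheta$. Taking the maximum over $n^2$ entries in \eqref{eq:fluct} costs a factor $n^{2/q}=e^2$. Thus $\vartheta_k\le(e^2+1)\vartheta\le40k^2\sqrt q\,\vartheta_{k-1}$.
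\end{proof}

\subsection{Gaussian Behaviour of the Iterates}

\begin{definition}[Scheme]
A \emph{scheme} of length $k$ consists of vectors $\phi^s,z^s$, $s\le k$, given by
\[
\phi^s_i=g_s(\omega_{i+V},\zeta^s_i)-\EE g_s-\la\EE\,\partial_\zeta g_s,\zeta^s_i\ra,\qquad z^s=\sum_{r\le s}M_{sr}T\phi^r .
\]
Here $\zeta^s_i=(z^r_{i+b})_{r<s,\,b\in V}$, the set $V$ is any fixed finite window, the expectations are taken at the argument $(\omega_{i+V},\zeta^s_i)$, and the $M_{sr}$ are deterministic convolutions. An \emph{output} is a vector $\sum_rM_rT\phi^r$ with deterministic convolutions $M_r$.

We require $k=O(\log\log\log n)$. The $\ell_1$-norms of all kernels, and the suprema of the $g_s$ and of their $\zeta$-derivatives up to order three, must be $O(\log n)$. The scheme and its output are \emph{bounded} if $k$ and these quantities are $O(1)$.
\end{definition}

All these vectors are equivariant and, by induction, centered. An output can be appended to the scheme as $z^{k+1}$. We write $K$ for any bound of the form $(\log n)^{C^k}$. Such bounds are $n^{o(1)}$, and $K^k$ is again of this form.

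\begin{lemma}\label{lem:stein}
Let $z$ be an output and $X=z_0$. Then $\Lip(z)\le K$, with $\Lip(z)=O(1)$ in the bounded case, and $\|\,\|\Delta z\|_{\max}\|_{L^q}\le K\nu$. Moreover,
\begin{equation}\label{eq:stein}
\EE[UX\varphi(X)]=\EE[X^2]\,\EE[U\varphi'(X)]+O(K\nu)
\end{equation}
whenever $|U|\le1$ depends on a bounded number of the $\omega_j$, and $\varphi,\varphi',\varphi''$ obey a fixed polynomial bound.
\end{lemma}
\begin{proof}
\emph{Step 1: chain rule.} Let $v_i=g(\omega_{i+V},\zeta_i)$ with $\zeta=\zeta^s$. Replace $\omega_j$ first in the direct argument and then in $\zeta_i$. Taylor's formula gives
\begin{equation}\label{eq:chain}
\Delta v=\sum_{b\in V}\diag(\ell^b)S_b+\sum_{r<s,\,b\in V}\diag(\partial_{r,b}g)\,S_b\,\Delta z^r+R .
\end{equation}
Here $\ell^b_i$ is the increment of $g(\omega_{i+V},\zeta_i)$ when $\omega_{i+b}$ is replaced in the direct argument only, and
\[
|R_{ij}|\le C_g\big(\|\Delta_j\zeta_i\|_2^2+1_{\{j\in i+V\}}\|\Delta_j\zeta_i\|_2\big).
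\]
The factor $C_g$ is a fixed power of $2k|V|$ times a bound for $g$ and its first two derivatives.

Let $L=\max_{r<s}\Lip(z^r)$. The absolute row and column sums of $R$ are at most $C_g(1+L)^2$, after enlarging $C_g$. By Schur's test,
\begin{equation}\label{eq:lip}
\Lip(v)\le C_g(1+L)^2 .
\end{equation}
Induction gives the claims on $\Lip(z)$.

The bound \eqref{eq:lip} also applies to the vectors $\partial_{r,b}g_s$. It applies to the $\ell^b$ if the pairs $(\omega_j,\omega'_j)$ are taken as the independent coordinates. Finally, each column of $R$ has norm at most $K\max_{r<s}\|\Delta z^r\|_{\max}$.

\emph{Step 2: expansion in flat words.} In the formula \eqref{eq:chain} for $\Delta\phi^s$, the diagonal factors of the second sum are $\partial_{r,b}g_s-\EE\partial_{r,b}g_s$. They are equivariant and centered. The matrices $S_bM_{sr}T$ are invariant, with norm at most $K$ and entries at most $K\nu$. Iterating \eqref{eq:chain} therefore yields
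\[
\Delta z^s=J^s+E^s .
\]
Here $J^s$ is a sum of at most $K$ terms $cW\diag(\ell)S_b$, with a number $|c|\le K$, a flat word $W$ of length at most $k$, and one of the vectors $\ell$ of Step 1. The matrix $E^s$ collects the terms that contain some $R$.

Let $\epsilon_s$ be the $L^q$-norm of the largest column norm of $E^s$, and $m_s$ the $L^q$-norm of $\|\Delta z^s\|_{\max}$. Step 1 and Lem.~\ref{lem:word} give
\[
\epsilon_s\le K\max_{r<s}(\epsilon_r+m_r),\qquad m_s\le K\nu+\epsilon_s,\qquad\epsilon_1=0 .
\]
Hence $\epsilon_s,m_s\le K\nu$. By equivariance, the rows and columns of $E^s$ all have the same mean square norm. So each row has norm at most $K\nu$ in $L^2$.

\emph{Step 3: Stein's identity.} We use the notation of \eqref{eq:cov}. For $\mc I\subsetneq G$, a tilde denotes evaluation after $\omega_j$ and $\omega'_j$ have been exchanged for all $j\in\mc I$. This exchange preserves the law. Put $\Gamma_{\mc I}=\sum_{j\notin\mc I}\Delta_jX\,\widetilde{\Delta_jX}$. By Step 2, up to an error $K\nu$ in $L^2$, this is a combination of at most $K$ terms
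\[
\big(W\diag(\ell)\,S_b\diag(\one_{\mc I^c})S_{b'}^\top\,\diag(\tilde\ell')\,\tilde W'^{\top}\big)_{00},
\]
with coefficients at most $K$ and flat words $W,W'$.

After division by $K$, each term is an entry of a word in the independent pairs $(\omega_j,\omega'_j)$. Apply \eqref{eq:word} to it. For positions $p\le r$, either $p$ lies in $W\diag(\ell)$ or $r$ lies in $\diag(\tilde\ell')\tilde W'^\top$. So $x^p$ or $y^r$ is a row of a flat word. Lem.~\ref{lem:word} and \eqref{eq:bblm} now show that $\Gamma_{\mc I}$ has standard deviation at most $K\nu$.

Put $\Gamma=\frac12\sum_{\mc I}p_{\mc I}\Gamma_{\mc I}$. Then $\EE\Gamma=\EE X^2$ by \eqref{eq:cov}, and $\sum_{\mc I}p_{\mc I}\le1+\log n$. Hence $\|\Gamma-\EE X^2\|_{L^2}\le K\nu$.

Since $\sum_j(\Delta_jX)^2\le K$, Taylor's formula gives
\[
\sum_j\big|\Delta_j(U\varphi(X))-U\varphi'(X)\Delta_jX\big|\le K(1+|X|)^C .
\]
Every fixed moment of $X$ is at most $K$ by \eqref{eq:bblm}, and $\max_j|\widetilde{\Delta_jX}|$ is at most $K\nu$ in $L^2$. So \eqref{eq:cov} yields $\EE[UX\varphi(X)]=\EE[U\varphi'(X)\Gamma]+O(K\nu)$, and \eqref{eq:stein} follows.
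\end{proof}

\begin{remark}\label{rem:gauss}
Let $\sigma^2=\EE X^2$. Taking $\varphi(x)=x^3$ and $x^5$ gives $\EE X^4=3\sigma^4+O(K\nu)$ and $\EE X^6=15\sigma^6+O(K\nu)$.

In the bounded case $\sigma=O(1)$. Taking $\varphi(x)=e^{\mathrm i\lambda x}$ and solving the resulting differential equation in $\lambda$ gives $\EE[Ue^{\mathrm i\lambda X}]=e^{-\lambda^2\sigma^2/2}\,\EE U+o(1)$. A fixed linear combination of entries of outputs is again an entry of an output. Therefore, along any subsequence on which their covariances converge, finitely many such entries tend to a Gaussian vector independent of any finitely many $\omega_j$.

Expectations of bounded functions that are measurable in $\omega$ and uniformly Lipschitz in these entries converge accordingly, since on compact sets they are uniform limits of sums of products. By the bound on fourth moments, such functions may also be multiplied by quadratic polynomials in the entries.
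\end{remark}

\subsection{From Mean Square Error to Uniform Error}

\begin{lemma}\label{lem:round}
For every $\gamma>0$ there is $\veps_0=\veps_0(\gamma,\delta)>0$ such that every bounded output $e$ with $\limsup\|e_0\|_{L^2}<\veps_0$ satisfies $\dist_\infty(e,\mc R(\Pi))\le\gamma$ whp.
\end{lemma}
\begin{proof}
Fix a $C^\infty$ function $g$ with $g(x)=x$ on $[-1,1]$, $0\le g'\le1$, and $g'=0$ outside $[-2,2]$. Put
\[
\gamma_s=2^{-s-4}\gamma,\qquad g_s(x)=\gamma_sg(x/\gamma_s),\qquad k=\lceil2\log_3\log\log n\rceil .
\]
Starting from $e^0=e$, let $v^s=e^s-g_s(e^s)$ and $a_s=\EE g_s'(e^s_0)$, and define
\[
\phi^s=g_s(e^s)-\EE g_s(e^s)-a_se^s,\qquad e^{s+1}=(1-a_s)e^s+T\phi^s/\delta_n .
\]
For $s<k$ this extends the given scheme. We have
\begin{align*}
e^s+\Pi\phi^s/\delta_n&=g_s(e^s)-\EE g_s(e^s)+e^{s+1},\\
e^k-\Pi v^k/\delta_n&=g_k(e^k)-Tv^k/\delta_n .
\end{align*}
Since $|g_s|\le2\gamma_s$, it follows that
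\[
\dist_\infty(e,\mc R(\Pi))\le\gamma/2+\|Tv^k\|_\infty/\delta_n .
\]
It suffices to show that $\|Tv^k\|_\infty\to0$ in probability.

\emph{Decay of the variance.} Let $\sigma_s=\|e^s_0\|_{L^2}$. Then $0\le1-a_s\le\sigma_s^2/\gamma_s^2$ and $|v^s_0|\le|e^s_0|^3/\gamma_s^2$. Also $\phi^s=(1-a_s)e^s-(v^s-\EE v^s)$. The sixth moment bound of Remark~\ref{rem:gauss} gives, for large $n$,
\[
\sigma_{s+1}\le C_\delta(\sigma_s^3+\nu^{1/3})/\gamma_s^2,
\]
where $C_\delta\ge1$ depends only on $\delta$. Thus $x_s=\sqrt{2C_\delta}\,\sigma_s/\gamma_s$ satisfies $x_{s+1}\le x_s^3+\nu^{1/4}$ for $s<k$. Choose $\veps_0$ so that $x_0\le1/4$. As $2^{3^k}=n^{o(1)}$, induction gives $x_s\le2^{-1-3^s}$ for $s\le k$.

By \eqref{eq:chain} with a single argument, $1+\Lip(e^{s+1})\le C2^s(1+\Lip(e^s))^2$, and the same bound holds for $\Lip(v^s)$. Since $\Lip(e^0)=O(1)$, we arrive at
\begin{equation}\label{eq:race}
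\sigma_k/\gamma_k\le2^{-3^k},\qquad\Lip(v^k)\le\exp(C2^k).
\end{equation}

\emph{The last step.} Let $\varphi:\R\to[0,1]$ be $C^\infty$, zero on $[-\frac14,\frac14]$ and one outside $(-\frac12,\frac12)$. Put $\varphi_i=\varphi(e^k_i/\gamma_k)$. If $\|\Delta e^k\|_{\max}\le\gamma_k/2$, then row $i$ of $\Delta v^k$ vanishes unless $\varphi_i=1$. Hence, in all cases,
\[
\sum_j\big(\Delta_j(Tv^k)_0\big)^2\le\Lip(v^k)^2\Big(\sum_iT_{0i}^2\varphi_i+\frac2{\gamma_k}\|\Delta e^k\|_{\max}\Big).
\]
The sum over $i$ has mean at most $16\sigma_k^2/\gamma_k^2$. Its coefficient vector $(T_{0i}^2)_i$ has norm at most $\nu$, so by \eqref{eq:lip} and \eqref{eq:bblm} it deviates from its mean by at most $K\nu$ in $L^q$. The second term is at most $K\nu$ in $L^q$ by Lem.~\ref{lem:stein}. Also $|\EE(Tv^k)_0|\le\sigma_k$. Now \eqref{eq:bblm} gives
\[
\|(Tv^k)_0\|_{L^q}\le\sigma_k+4\sqrt q\,\Lip(v^k)\big(16\sigma_k^2/\gamma_k^2+K\nu\big)^{1/2}.
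\]
This tends to zero by \eqref{eq:race}, because $3^k\ge(\log\log n)^2$, $2^k=o(3^k)$ and $\exp(C2^k)=n^{o(1)}$. The maximum over all pixels costs only the bounded factor $n^{1/q}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:real}}
Write $a=a_Y$ and $\kappa=\kappa_\delta$. Both $a$ and $r_Y^2$ are trigonometric polynomials. By Gaussian integration by parts, the coefficients of $a$ are the means of the $Z$-derivatives of $Y$.

Since $\dist(Y,\mc Q_\delta+\R)<\veps$, the continuous even function $(\kappa r_Y-\re a)_+$ has $L^2$-norm at most $(1+\kappa)\veps$. Add to $a$ a real even trigonometric polynomial that exceeds this function strictly, but by at most $\veps$. The sum $b$ satisfies
\[
|b|>\kappa r_Y\ \text{ everywhere},\qquad\|b-a\|_{L^2}\le(2+\kappa)\veps .
\]
Define $m>0$ by
\begin{equation}\label{eq:white}
\kappa^2r_Y^2/|b|^2+\delta(1-\delta)m^2=1 .
\end{equation}
The functions $1/b$ and $m$ are $C^\infty$, so their coefficients are summable. They act on $\R^G$ by $m*v=\sum_km_kS_kv$.

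Enlarge $\omega$ by independent vectors $\xi^0,\dots,\xi^t$ of uniform signs. Put $w^1=T\xi^0/\sqrt{\delta(1-\delta)}$ and
\[
\phi^s=Y[w^s]-c_s\one-a_s*w^s,\qquad w^{s+1}=\frac1{\delta_n}\,b^{-1}*T\phi^s+m*T\xi^s .
\]
Here $c_s$ and the coefficients of $a_s$ are the means of $Y$ and of its $Z$-derivatives at $(\omega,w^s)$. For fixed $t$ this is a bounded scheme.

We show by induction that the covariances of $w^s$ converge to those of $Z$. For $s=1$ this follows from \eqref{eq:T}. Suppose it holds for $s$. By Remark~\ref{rem:gauss}, $c_s\to\EE Y$, $a_s\to a$, and the covariances of $\phi^s$ converge to those of $R_Y$. By equivariance and \eqref{eq:T},
\[
\EE[(T\phi^s)_0(T\phi^s)_k]=\delta_n(1-\delta_n)\EE[\phi^s_0\phi^s_k]+(1-2\delta_n)\EE[\phi^s_0(T\phi^s)_k].
\]
Every subsequential limit of the last expectation has the form $\EE[R_YX]$, with $X$ and the relevant $Z_k$ jointly Gaussian and independent of $\omega$. It vanishes, because $R_Y$ is orthogonal to all $Z_k$.

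So $T\phi^s/\delta_n$ has limiting spectral density $\kappa^2r_Y^2$. The vector $T\xi^s$ is independent of it and has limiting density $\delta(1-\delta)$. By dominated convergence and \eqref{eq:white}, $w^{s+1}$ has limiting density one. This completes the induction.

For smooth $Y'$, the average $\frac1n\la\one,Y'[w^s]\ra$ therefore has mean tending to $\EE Y'$. Its variance is $O(1/n)$ by \eqref{eq:lip} and \eqref{eq:bblm}. This is assertion (b).

For (a), note that
\[
\Pi\phi^s/\delta_n=Y[w^s]-c_s\one-a_s*w^s+b*w^{s+1}-(bm)*T\xi^s .
\]
Averaging over $s\le t$ shows that $\yb-\frac1t\sum_sc_s\one+e\in\mc R(\Pi)$, where
\[
e=\frac1t\sum_{s\le t}(b-a_s)*w^s+\frac1t\,b*(w^{t+1}-w^1)-\frac1t\sum_{s\le t}(bm)*T\xi^s .
\]
This is a bounded output. Since the $\xi^s$ are independent and $\delta(1-\delta)m^2\le1$,
\[
\limsup_n\|e_0\|_{L^2}\le(2+\kappa)\veps+\Big(\frac2t+\frac1{\sqrt t}\Big)\|b\|_{L^2}.
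\]
Choose $\veps$ with $(2+\kappa)\veps<\veps_0(\gamma/2,\delta)$, and then $t$ large. Lem.~\ref{lem:round} and $c_s\to\EE Y$ give (a). \qed

\section{Conclusions}
For deterministic invariant matrices with incoherent row space, the two uniqueness conditions of \cite{KP} hold with a dimension-free margin above the rate \eqref{eq:crit} and lose it below. For constrained $\ell_1$-minimization this rate is the exact boundary of uniqueness, and it is the Gaussian one whenever $\rho_1\le\rho_0$.

Three limitations remain. For TV-minimization below $\delta_*$ we prove that the margin vanishes, but we prove non-uniqueness only under the condition of Thm.~\ref{thm:main}(c), and we do not claim that $\delta_*$ equals the Gaussian TV threshold. Problems without active bounds are excluded by (X). Finally, our tomographic example uses periodic lines, so the Euclidean rays in the experiments of \cite{KP} are not covered.

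\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
The following standard facts were used.

\emph{Smooth variables and spectral densities.} Smooth variables are dense in $\mc H$. Suppose $H$ is confined to a closed interval that depends on finitely many $\omega_k$ and takes finitely many values. Then its approximations can be confined to the same interval, by composing them with a smooth approximation of the projection onto it.

A centered smooth variable has finitely supported covariances. By density, every centered element of $\mc H$ has a spectral density. We have $\|m*R_H\|^2=\int|m|^2r_H^2$. Since joint spectral densities are positive semidefinite, also $r_{H+H'}\le r_H+r_{H'}$ and $|\EE R_HR_{H'}|\le\int r_Hr_{H'}$.

\emph{Moments.} By \cite[Thm.~2]{BBLM} and Jensen's inequality, a function $X$ of independent variables satisfies
\begin{equation}\label{eq:bblm}
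\|X-\EE X\|_{L^p}\le4\sqrt p\,\Big\|\Big(\sum_j(\Delta_jX)^2\Big)^{1/2}\Big\|_{L^p},\qquad p\ge2 .
\end{equation}

\emph{Covariances.} For $\mc I\subsetneq G$ let $p_{\mc I}^{-1}=\binom n{|\mc I|}(n-|\mc I|)$, and let $\omega^{\mc I}$ equal $\omega'$ on $\mc I$ and $\omega$ elsewhere. By \cite[Lem.~2.3]{Cha}, square integrable $X,X'$ satisfy
\begin{equation}\label{eq:cov}
\Cov(X',X)=\frac12\sum_{\mc I\subsetneq G}p_{\mc I}\sum_{j\notin\mc I}\EE\big[\Delta_jX'(\omega)\,\Delta_jX(\omega^{\mc I})\big].
\end{equation}

\emph{Contraction.} Let $\mc T\subset\R^n$ be compact, let $X_i\in[0,1]$, $i\in\mc I$, be independent, and let $\xi$ be a vector of $n$ independent uniform signs. Then $X=\sup_{h\in\mc T}\big|\sum_{i\in\mc I}(X_i-\EE X_i)|h_i|\big|$ satisfies
\begin{equation}\label{eq:contr}
\EE X\le4\,\EE\sup_{h\in\mc T}|\la\xi,h\ra|,\qquad\operatorname{Var}X\le\sup_{h\in\mc T}\|h\|_2^2 .
\end{equation}
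The first bound is symmetrization and contraction \cite[Lem.~6.3, Thm.~4.12]{LT}. The second is the Efron--Stein inequality in its one-sided form, since resampling $X_i$ lowers $X$ by at most $|h_i|$ for a maximizer $h$.

\end{document}
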